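\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{note}{Note}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mQ}{\mathbf{Q}}

\title{A Short Proof of the Typed-Graphlet Cheeger Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Typed-graphlet spectral clustering divides a heterogeneous graph so that few
copies of a chosen pattern are broken. Its analysis, due to Carranza, Rossi, Rao
and Koh, compares typed-graphlet conductance with the conductance of a weighted
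graph and then quotes Cheeger's inequality. We give a self-contained proof of the
comparison theorem and both of its corollaries, for all graphlets and with the
original constants. The comparison is read off an edge coloring. The hard
direction of Cheeger's inequality, in its strong and algorithmic form, follows
from the triangle inequality for one sum of complex numbers. We also show that
the approximation guarantee requires the usual rescaling of the eigenvector by
degrees: it is false for the ordering as originally printed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering is popular partly because it comes with a guarantee: one
eigenvector yields a cut whose conductance is at most a constant times the square
root of the optimum. In many networks, however, nodes and edges carry types, and
the unit that a cluster should keep intact is a small typed pattern, called a
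\emph{typed graphlet}.

Carranza et al.~\cite{CRRK} carried the method over to this setting. From a graph
$G$ and a typed graphlet $H$ they build a weighted graph $G^H$. Their main theorem
compares its conductance $\phi(G^H)$ with the typed-graphlet conductance
$\phi^H(G)$:
\[
\phi(G^H)/|E(H)|\;\le\;\phi^H(G)\;\le\;\phi(G^H).
\]
They prove it through two summation lemmas, and deduce an eigenvalue bound and an
approximation guarantee by quoting Cheeger's inequality. That quotation holds most
of the difficulty, since for a single edge $H$ the eigenvalue bound \emph{is}
Cheeger's inequality.

We prove all three results using nothing beyond the variational description of
eigenvalues. The main theorem needs no lemma and no computation. It remains a
double count, as in earlier work, so the gain there is one of presentation. The
substantive simplification is in the spectral step. Let $g$ be the positive part
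of the degree-rescaled eigenvector, normalized and sorted in decreasing order, and
consider
\[
Z=\sum_{u<v}w_{uv}\,(g_u+\mathrm{i}\,g_v)^2 .
\]
The real part of $Z$ is at least the conductance $h$ found by the algorithm. Its
imaginary part is at least $1-\lambda_2$, and its modulus is at most $1$. Hence
$h\le\sqrt{2\lambda_2}$. We know of no shorter proof with this constant.

Section~\ref{sec:framework} fixes the definitions and Section~\ref{sec:theory}
contains the whole proof. Section~\ref{sec:examples} records improved constants
and justifies our one correction to the algorithm. Section~\ref{sec:related}
compares the argument with earlier ones and identifies what it borrows.

\section{Framework}\label{sec:framework}

The definitions in this section are those of~\cite{CRRK}.

\subsection{Typed Graphlets}

A \emph{heterogeneous graph} $G$ is a finite graph $(V,E)$ with a type attached to
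each node and each edge. In all counts below, an edge is an unordered pair of
distinct nodes.

\begin{definition}[\textsc{Typed Graphlet, Instance}]
A \emph{typed graphlet} is a connected induced subgraph of $G$ with its inherited
types. An \emph{instance} of a typed graphlet $H$ is a typed graphlet that is
isomorphic to $H$ as a graph and uses the same sets of node types and edge types.
We write $I_G(H)$ for the set of instances.
\end{definition}

Fix $H$ with $m=|E(H)|\ge1$. The proofs use only that each instance is connected
and has $m$ edges. Nodes lying in no instance contribute to none of the volumes or
cut sizes below, and the normalized Laplacian is undefined on them. We discard
them and write $V=\{1,\dots,n\}$. A \emph{cut} $(S,\bar S)$ is a partition of $V$
into two nonempty sets.

\subsection{Typed-Graphlet Conductance}

\begin{definition}[\textsc{Typed-Graphlet Conductance}]\label{def:cond}
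Let $\deg_G^H(v)$ be the sum of the degrees of $v$ in all instances containing it,
and let $\vol_G^H(S)=\sum_{v\in S}\deg_G^H(v)$. Let $\cut_G^H(S,\bar S)$ count the
instances with a node on each side of the cut. Set
\[
\phi_G^H(S,\bar S)=\frac{\cut_G^H(S,\bar S)}{\min(\vol_G^H(S),\vol_G^H(\bar S))},
\qquad
\phi^H(G)=\min_{(S,\bar S)}\phi_G^H(S,\bar S).
\]
\end{definition}

\subsection{Typed-Graphlet Laplacian}

\begin{definition}[\textsc{Typed-Graphlet Laplacian}]
Let $w_{uv}$ count the instances that have $\{u,v\}$ as an edge, and let $G^H$ be
the graph with weight matrix $\mW=(w_{uv})$. Put $d_u=\sum_vw_{uv}$ and
$\mD=\operatorname{diag}(d_u)$. The \emph{typed-graphlet Laplacian} is
$\mL=\mathbf I-\mD^{-1/2}\mW\mD^{-1/2}$, and $\lambda_2$ denotes its second
smallest eigenvalue.
\end{definition}

Volumes and cut sizes without subscripts refer to $G^H$, so
$\vol(S)=\sum_{u\in S}d_u$ and
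$\cut(S,\bar S)=\sum_{u\in S,\,v\in\bar S}w_{uv}$. The ordinary conductance is
\[
\phi_{G^H}(S,\bar S)=\frac{\cut(S,\bar S)}{\min(\vol(S),\vol(\bar S))},
\qquad
\phi(G^H)=\min_{(S,\bar S)}\phi_{G^H}(S,\bar S).
\]
Since $x^{\top}(\mD-\mW)x=\sum_{u<v}w_{uv}(x_u-x_v)^2$, the matrix $\mL$ is
positive semidefinite and has $\mD^{1/2}\mathbf 1$ in its kernel. Rayleigh's
principle therefore reads
\begin{equation}\label{eq:rayleigh}
\lambda_2=\min\left\{\frac{\sum_{u<v}w_{uv}(x_u-x_v)^2}{\sum_ud_ux_u^2}
\;:\;x\ne0,\ \sum_ud_ux_u=0\right\}.
\end{equation}
If $G^H$ is connected, then $\lambda_2>0$, so every eigenvector $y$ for
$\lambda_2$ is orthogonal to $\mD^{1/2}\mathbf 1$. The vector $f=\mD^{-1/2}y$ then
takes both signs and satisfies $\mW f=(1-\lambda_2)\mD f$.

\subsection{Typed-Graphlet Spectral Clustering}

\begin{definition}[\textsc{Sweep Cuts}]
Given $f\in\mathbb R^n$, renumber the nodes so that $f$ is monotone, breaking ties
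arbitrarily. The \emph{sweep cuts} of $f$ are $(S_k,\bar S_k)$, where
$S_k=\{1,\dots,k\}$ and $1\le k<n$.
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Typed-Graphlet Spectral Clustering}\label{alg}
\KwIn{A heterogeneous graph $G$ and a typed graphlet $H$}
\lIf{$G^H$ is disconnected}{\Return a connected component of $G^H$}
$y\gets$ any eigenvector of $\mL$ for $\lambda_2$\;
$(S,\bar S)\gets$ a sweep cut of $f=\mD^{-1/2}y$ that minimizes $\phi_{G^H}$\;
\Return the smaller of $S$ and $\bar S$\;
\end{algorithm}

The pseudocode in~\cite{CRRK} sorts $y$ itself. We sort $\mD^{-1/2}y$, as Benson et
al.~\cite{BGL} do, and Proposition~\ref{prop:example} shows that the guarantee
fails otherwise. This has no bearing on the statements of Theorem~\ref{thm:main}
and Corollary~\ref{cor:cheeger}.

That pseudocode also loops over the components of $G^H$. When there are several,
any one of them has conductance $0$ and is optimal. If cuts inside a component are
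wanted, our results apply to that component alone, because no instance meets two
components.

\section{Theoretical Analysis}\label{sec:theory}

Lemma~\ref{lem:sweep} bounds the best sweep cut, and its proof is valid for
arbitrary nonnegative edge weights. Theorem~\ref{thm:main} is the main theorem and
is independent of the lemma. Together they give the eigenvalue bound in
Corollary~\ref{cor:cheeger} and the approximation guarantee in
Corollary~\ref{cor:approx}. The theorem and corollaries are numbered as
in~\cite{CRRK}. We write $t_+=\max(t,0)$.

\begin{lemma}\label{lem:sweep}
Suppose that $f$ takes both signs and $\mW f=(1-\lambda)\mD f$. Let $h$ be the
least value of $\phi_{G^H}$ on the sweep cuts of $f$. Then
\[
h^2+(1-\lambda)_+^2\le1,\qquad\text{and in particular}\qquad h\le\sqrt{2\lambda}.
\]
\end{lemma}

\begin{proof}
Negating $f$ or reversing the numbering does not change $h$. So assume that
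$\{u:f_u>0\}$ has at most half of the total volume and that
$f_1\ge\dots\ge f_n$. Let $g=f_+$, so that $g_n=0$, and scale $f$ so that
$\sum_ud_ug_u^2=1$. Put $\delta_k=g_k^2-g_{k+1}^2\ge0$ for $1\le k<n$, and
\[
Z=\sum_{u<v}w_{uv}\,(g_u+\mathrm i\,g_v)^2\in\mathbb C .
\]
Then
\begin{align}
|Z|&\le\sum_{u<v}w_{uv}(g_u^2+g_v^2)=1,\label{eq:mod}\\
\operatorname{Im}Z&=g^{\top}\mW g\;\ge\;g^{\top}\mW f
   =(1-\lambda)\,g^{\top}\mD f=1-\lambda,\label{eq:im}\\
\operatorname{Re}Z&=\sum_k\delta_k\cut(S_k,\bar S_k)
   \;\ge\;h\sum_k\delta_k\vol(S_k)=h.\label{eq:re}
\end{align}
Line~\eqref{eq:mod} is the triangle inequality. Line~\eqref{eq:im} uses $g\ge0$,
$g\ge f$ and $g_uf_u=g_u^2$. The two equalities in~\eqref{eq:re} come from
$g_u^2-g_v^2=\sum_{u\le k<v}\delta_k$ and $g_u^2=\sum_{k\ge u}\delta_k$. The
inequality between them holds because $\delta_k>0$ forces $f_k>0$, and hence
$\vol(S_k)\le\vol(\bar S_k)$.

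Thus $h^2+(1-\lambda)_+^2\le|Z|^2\le1$. Since $t_+^2\ge2t-1$ for every real $t$,
this gives $h^2\le2\lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Every cut satisfies
$\phi_G^H(S,\bar S)\le\phi_{G^H}(S,\bar S)\le m\,\phi_G^H(S,\bar S)$. Consequently,
\[
\frac{1}{|E(H)|}\,\phi(G^H)\le\phi^H(G)\le\phi(G^H).
\]
\end{theorem}

\begin{proof}
Draw every instance on $V$ in a color of its own, keeping parallel edges. This
multigraph is $G^H$, with weights shown as multiplicities, and its degrees are
$\deg_G^H$ by Definition~\ref{def:cond}. So the two conductances of a cut have the
same denominator. The numerator of $\phi_{G^H}$ counts the crossing \emph{edges}.
The numerator of $\phi_G^H$ counts their \emph{colors}, since a connected instance
meets both sides exactly when one of its edges crosses. Each of these colors is on
at least $1$ and at most $m$ crossing edges. This proves the first claim, and
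minimizing over cuts proves the second.
\end{proof}

Let $\alpha$ be the typed-graphlet conductance of the cut returned by
Algorithm~\ref{alg}.

\begin{corollary}\label{cor:cheeger}
$\displaystyle
\frac{\lambda_2}{2|E(H)|}\le\phi^H(G)\le\alpha\le\sqrt{2\lambda_2}$.
\end{corollary}

\begin{proof}
Take a cut $(S,\bar S)$ attaining $\phi^H(G)$. Let $x$ equal $1/\vol(S)$ on $S$ and
$-1/\vol(\bar S)$ on $\bar S$, and put $q=1/\vol(S)+1/\vol(\bar S)$. Then
$\sum_ud_ux_u=0$, so~\eqref{eq:rayleigh} and Theorem~\ref{thm:main} give
\[
\lambda_2\le\frac{q^2\cut(S,\bar S)}{q}\le2\,\phi_{G^H}(S,\bar S)\le2m\,\phi^H(G).
\]
The middle inequality holds by definition. For the last, $\alpha=0$ if $G^H$ is
disconnected. Otherwise Theorem~\ref{thm:main} and Lemma~\ref{lem:sweep} give
$\alpha\le h\le\sqrt{2\lambda_2}$.
\end{proof}

\begin{corollary}\label{cor:approx}
We have $\phi^H(G)\le\alpha\le\sqrt{4|E(H)|\,\phi^H(G)}$. If $\lambda_2>0$, then
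also $\alpha\le\beta\,\phi^H(G)$ with $\beta=\sqrt{8/\lambda_2}\,|E(H)|$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:cheeger}, $\alpha\le\sqrt{2\lambda_2}$ and
$\lambda_2\le2m\,\phi^H(G)$. The first claim follows at once. For the second,
$\sqrt{2\lambda_2}=\sqrt{2/\lambda_2}\cdot\lambda_2
\le\sqrt{2/\lambda_2}\cdot2m\,\phi^H(G)$.
\end{proof}

\begin{note}
The proof of Corollary~2 in~\cite{CRRK} starts from
$\alpha\le\phi_G^H(T,\bar T)$, where $(T,\bar T)$ is an optimal cut of $G^H$. For
a single edge $H$ this would make the sweep exactly optimal, which it need not be.
The proof above avoids that step by bounding the sweep cut itself.
\end{note}

\section{Examples}\label{sec:examples}

Nothing in Section~\ref{sec:theory} depends on this section.

\subsection{Constants for Small Graphlets}

Let $\kappa$ and $M$ be the least and greatest numbers of edges crossing a cut of
$H$, so that $1\le\kappa\le M\le m$. In the proof of Theorem~\ref{thm:main}, each
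crossing color is in fact on between $\kappa$ and $M$ crossing edges. The same
proofs therefore give
\[
\frac{\phi(G^H)}{M}\le\phi^H(G)\le\frac{\phi(G^H)}{\kappa},
\qquad
\alpha\le\frac{\sqrt{2\lambda_2}}{\kappa}\le\frac{2\sqrt M}{\kappa}\sqrt{\phi^H(G)} .
\]
Table~\ref{tab} compares the last constant with the constant $2\sqrt m$ of
Corollary~\ref{cor:approx}. The two agree for trees.

\begin{table}[ht]
\centering
\caption{Constants for the 3- and 4-node graphlets that contain a cycle.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
Graphlet & $m$ & $\kappa$ & $M$ & $2\sqrt m$ & $2\sqrt M/\kappa$\\
\midrule
triangle        & 3 & 2 & 2 & $2\sqrt3$ & $\sqrt2$\\
tailed triangle & 4 & 1 & 3 & $4$       & $2\sqrt3$\\
4-cycle         & 4 & 2 & 4 & $4$       & $2$\\
chordal 4-cycle & 5 & 2 & 4 & $2\sqrt5$ & $2$\\
4-clique        & 6 & 3 & 4 & $2\sqrt6$ & $4/3$\\
\bottomrule
\end{tabular}
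\end{table}

\subsection{The Unscaled Ordering}

\begin{proposition}\label{prop:example}
Let $H$ be a single edge. For every integer $t\ge128$ there is a connected graph
$G$, with one node type and one edge type, such that $\lambda_2$ is simple and
every sweep cut of its unscaled eigenvector $y$ satisfies
\[
\phi_G^H(S,\bar S)\ge 1/8\ge\sqrt{2/t}>\sqrt{4\,\phi^H(G)} .
\]
\end{proposition}

\begin{proof}
Here $G^H=G$ and the two conductances coincide. Put $N=t^3$, $K=t^2$ and
$\Delta=N+K$. Take four \emph{hubs} $a,b,b',a'$. Join consecutive hubs by $K$, $N$
and $K$ paths of length two, respectively, each with a new middle node. Attach $N$
leaves to each of $a$ and $a'$. Every hub has degree $\Delta$, and the total volume
is $8\Delta$. The set formed by $a$ and its leaves shows that
$\phi^H(G)\le K/(2N+K)<1/(2t)$.

Suppose $\mW f=\mu\mD f$ with $\mu>0$. At a non-hub, $f$ equals $1/\mu$ times its
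mean over the adjacent hubs. After this substitution, the equations at the hubs
become
\[
\mQ p=\theta p,\qquad\theta=2\Delta(1-\mu^2),\qquad
\mQ=\begin{pmatrix}K&-K&0&0\\-K&\Delta&-N&0\\0&-N&\Delta&-K\\0&0&-K&K\end{pmatrix},
\]
where $p$ lists the values at $a,b,b',a'$. Conversely, each eigenvector of $\mQ$
with $\theta<2\Delta$ extends uniquely to such an $f$.

Let $R=\sqrt{N^2+K^2}$. The eigenvalues of $\mQ$ are $0$ and $2K$ on vectors
$(p_1,p_2,p_2,p_1)$, and $\Delta\pm R$ on vectors $(p_1,p_2,-p_2,-p_1)$. Since
$N<R<\Delta$, the second smallest is $\theta=\Delta-R\in(0,K)$, and it is simple.
Hence $\lambda_2=1-\mu$ is simple, with $\mu^2>1/2$. Up to scale,
\[
p=(1,r,-r,-1),\qquad r=\frac{R-N}{K}=\frac{K}{R+N}\in\Bigl(\frac1{3t},\,1\Bigr).
\]

Now consider $y=\mD^{1/2}f$. At a hub, $|y_u|\ge r\sqrt\Delta>\sqrt t/3>2$. At any
other node, $|y_u|\le\sqrt2/\mu<2$. So the decreasing order of $y$ begins with
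$a,b$ and ends with $b',a'$. The first and last sweep cuts isolate one node and
have conductance $1$. Every other sweep cut separates $b$ from $b'$, so it cuts at
least $N$ edges. Its lighter side has volume at most $4\Delta\le8N$, so its
conductance is at least $1/8$.
\end{proof}

\section{Related Work}\label{sec:related}

\noindent\textbf{\textit{Higher-order Clustering}.}
Benson et al.~\cite{BGL} and Tsourakakis et al.~\cite{TPM} reduced conductance for
three-node motifs and for triangles, respectively, to the conductance of a weighted
graph. Li and Milenkovic~\cite{LM} replace each hyperedge by a small graph and
observe that the distortion of cuts can be bounded one hyperedge at a time. That
observation is the closest precedent for our proof of Theorem~\ref{thm:main} and
for the constants $\kappa$ and $M$. The count behind the coloring is also the one
carried out in Lemmas~1 and~2 of~\cite{CRRK}. Kamal and Bagchi~\cite{KB} recently
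used a similar reduction for non-uniform hypergraphs. These works obtain their
basic spectral guarantees by quoting the graph inequality.

\smallskip
\noindent\textbf{\textit{Proofs of Cheeger's Inequality}.}
The graph inequality is due to Dodziuk~\cite{Dod}, Alon and Milman~\cite{AM} and
Alon~\cite{Alon}; see Mihail~\cite{Mih} for sweeps of general vectors. The strong
form in Lemma~\ref{lem:sweep} is also known, from Mohar~\cite{Moh} and
Chung~\cite[Chapter~2]{Chung}, whose proofs are the closest to ours. The usual
proof, from~\cite{Chung} to the recent account in~\cite{BSS}, has four steps:
\begin{enumerate}
\item[(i)] truncate or shift the eigenvector, and show that the resulting vector
$g$ has Rayleigh quotient at most $\lambda_2$;
\item[(ii)] express differences of squares through sweep cuts, by telescoping or by
a random threshold;
\item[(iii)] factor those differences and apply the Cauchy--Schwarz inequality over
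the edges;
\item[(iv)] estimate the auxiliary sum $\sum w_{uv}(|g_u|+|g_v|)^2$ that this
produces.
\end{enumerate}
We borrow step~(ii), the idea of testing the eigenvalue equation against $f_+$, and
the standard test vector in Corollary~\ref{cor:cheeger}. Lemma~\ref{lem:sweep}
forms no Rayleigh quotient, so step~(i) shrinks to the entrywise inequality
$f_+\ge f$. Steps~(iii) and~(iv) are replaced by the single line~\eqref{eq:mod},
which also yields the strong form with no extra work. The triangle inequality is a
close relative of Cauchy--Schwarz; the saving arises because the cut term, the
eigenvalue term and the normalization are the real part, imaginary part and modulus
of the same square. We have not seen this use of the sum $Z$ elsewhere.

\section{Conclusion}\label{sec:conc}

The guarantees for typed-graphlet spectral clustering rest on two observations.
Typed-graphlet conductance counts colors where ordinary conductance counts edges,
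and the sweep bound is the triangle inequality for one complex sum. These give the
main theorem of~\cite{CRRK} and its eigenvalue bound exactly as stated. They give
its approximation guarantee, with the same constants, once the eigenvector is
rescaled by degrees, and that rescaling cannot be omitted.

\end{document}
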